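# A Short Proof of the SD and NTD-3 Reduction Tests for the Prize-Collecting Steiner Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Uchoa showed that the special distance test (SD) and the test for non-terminals of degree 3 (NTD-3) are valid for the Prize-Collecting Steiner Problem with positive costs and non-negative profits. This note derives both tests from his exchange argument for SD alone. Used backwards, SD inserts edges, and two inserted edges remove the need for a three-way reconnection in the proof of NTD-3. The proof covers the case of equality and extends to non-terminals of higher degree. A uniform version of Uchoa's NP-hardness reduction for the underlying distance is also given.

**keywords** Steiner Problem, Preprocessing, Bottleneck Steiner Distance

## 1 Introduction

An instance of the *Prize-Collecting Steiner Problem* (PCSP) is a connected graph $G=(V,E)$ with a cost $c(e)>0$ on each edge and a profit $p(i)\ge 0$ on each vertex. The *value* of a subgraph $R$ is

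$$\operatorname{val}(R)=\sum_{i\in V(R)}p(i)-\sum_{e\in E(R)}c(e).$$

The goal is to find a tree of maximum value, possibly a single vertex. This maximum is denoted by $\operatorname{opt}(G)$. Vertices of profit zero are *non-terminals*.

Duin and Volgenant [1] based their SD and NTD-$k$ tests for the Steiner Problem in Graphs on bottleneck Steiner distances. Uchoa [7] defined such a distance for the PCSP. His main result is that SD and NTD-3 remain valid with it [7, Theorems 1 and 2]. He also showed that the distance is NP-hard to compute [7, Theorem 3]. Further reductions were developed by Rehfeldt, Koch and Maher [6] and by Rehfeldt and Koch [4, 5]. In particular, [4, Proposition 1] extends SD from paths to certain walks by the same exchange argument, and [4] remarks that NTD-$k$ can be strengthened too.

The difficult part of Uchoa's result is NTD-3. His proof deletes a vertex from a tree and reconnects the three remaining pieces along two paths. Each path can interfere with the other, with the third piece, and with the deleted vertex.

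This note avoids that reconnection. By SD, inserting an edge whose cost is the bottleneck distance between its ends does not change the optimum. Once two such edges are present, the hypothesis of NTD-3 just says that they cost no more than the three edges they can replace. Auxiliary edges priced at a distance are familiar from the distance network of the classical Steiner problem (see [3]), and the NTD-$k$ condition of [1] is already a condition on trees of such edges. The point here is to treat them as edges of an actual instance, so that SD does all the accounting of profits.

All three theorems of [7] are proved below, with the same numbering. The proof of Theorem 1 is Uchoa's exchange in condensed form, and no simpler idea is claimed for that step. The simplification is that no second exchange argument is needed. The proof of Theorem 3 is a small variation on his reduction. Comparisons refer to [4] and to the January 2005 version of [7]; I have not examined the proofs in [5], [6] or the journal version of [7].

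## 2 The distance and the tests

Paths are simple and have at least one edge. Parallel edges are allowed, which is only a convenience: keeping a cheapest edge of each parallel class changes neither the optimum nor the distances below.

The *net cost* $\operatorname{net}(Q)$ of a path $Q$ is the total cost of its edges minus the total profit of its interior vertices. Following [7], the *Steiner distance* of a path $P$ and the *bottleneck Steiner distance* of two distinct vertices $x,y$ are

$$SD(P)=\max\{\operatorname{net}(Q)\mid Q \text{ is a subpath of } P\},$$

$$B_G(x,y)=\min\{SD(P)\mid P \text{ is a path from } x \text{ to } y \text{ in } G\}.$$

An empty minimum is $\infty$. Single edges are subpaths, so $B_G(x,y)>0$.

**Test 1 Special distance (SD)** - *If an edge $e=(u,v)$ satisfies $B_{G-e}(u,v)\le c(e)$, then some optimal tree avoids $e$.*

Let $u$ be a non-terminal whose edges lead to distinct neighbors. To *eliminate* $u$ is to delete it and to join each pair $a,b$ of its neighbors by a new *bypass edge* of cost $c(u,a)+c(u,b)$.

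**Test 2 Non-terminal degree 3 (NTD-3)** - *Suppose that a non-terminal $u$ has degree 3 and that its three neighbors can be named $v,w,z$ so that*

$$B_G(v,w)+B_G(v,z)\le c(u,v)+c(u,w)+c(u,z). \tag{1}$$

*Then some optimal tree has at most two edges at $u$, and eliminating $u$ gives an equivalent instance $H$.*

Equivalence means that $\operatorname{opt}(H)=\operatorname{opt}(G)$ and that every optimal tree of $H$ becomes an optimal tree of $G$ when its bypass edges are routed through $u$. The choice of names in (1) corresponds to the minimum of three sums in [7]. The paths attaining the two distances may meet each other and may pass through $u$.

## 3 Validity of the tests for the PCSP

**Theorem 1** *The SD test holds in every PCSP instance.*

**Proof:** Let $P$ be a path from $u$ to $v$ in $G-e$ with $SD(P)\le c(e)$, and suppose that an optimal tree $R$ contains $e$. The path $P$ meets both components of $R-e$. Let $Q$ be a minimal subpath that does so. Its ends lie in different components and its interior avoids $R$. Hence $(R-e)\cup Q$ is a tree without $e$, of value $\operatorname{val}(R)+c(e)-\operatorname{net}(Q)\ge\operatorname{val}(R)$. ∎

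Read backwards, this theorem gives the following rule.

**Insertion rule.** *Adding to an instance $G$ any number of edges $(x,y)$, each of cost at least $B_G(x,y)$, leaves the optimal value unchanged.*

Indeed, add the edges one at a time. Adding an edge cannot increase any bottleneck distance, so each new edge passes the SD test when it is added.

**Theorem 2** *The NTD-3 test holds in every PCSP instance.*

**Proof:** If a path of $G$ has $u$ in its interior, replace its two edges at $u$ by their bypass edge. As $p(u)=0$, the net cost between any two remaining vertices of the path is unchanged. So $B_H\le B_G$ on the vertices of $H$. Form $H^+$ by adding to $H$ two edges $(v,w)$ and $(v,z)$, of costs $B_G(v,w)$ and $B_G(v,z)$. The insertion rule gives $\operatorname{opt}(H^+)=\operatorname{opt}(H)$.

Take an optimal tree of $G$. As $p(u)=0$, we may assume that $u$ is neither a leaf nor its only vertex. If $u$ has degree 2 in the tree, replace $u$ and its edges by a bypass edge. If it has degree 3, replace them by the two added edges, which by (1) cost no more. In all cases we have a tree of $H^+$ that is at least as good. Therefore $\operatorname{opt}(H)\ge\operatorname{opt}(G)$.

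Now take any optimal tree of $H$ and route its $m$ bypass edges through $u$, keeping repeated edges as separate copies. The result $R$ is connected and has value $\operatorname{opt}(H)\ge\operatorname{opt}(G)$. If $R$ had a cycle or a repeated edge, a spanning tree of $R$ would be a tree of $G$ of strictly larger value, which is impossible. So $R$ is an optimal tree of $G$, and the two optima are equal. Since $R$ arose from a tree by gaining $m$ edges and at most one vertex, $m\le1$. Thus $R$ has $2m\le 2$ edges at $u$. ∎

It is useful to see which steps have disappeared. The proof in [7] splits a tree at $u$ into pieces $R_v,R_w,R_z$. From paths attaining the distances in (1), it selects one subpath from $R_w$ to $R_v$ and one from $R_z$ to $R_v$, both with interiors outside the tree. To be complete, that approach needs further argument at three places.

1. The subpaths need not exist. Take a star at $u$ with three edges of cost 2, add edges $(v,z)$ and $(z,w)$ of cost 3, and give $v,w,z$ profit 10. The star is optimal and (1) holds. But the only path attaining $B_G(v,w)=3$ runs through $R_z$.
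2. The subpaths may share an interior vertex. Their union with the pieces then need not be a tree, and the sum of their net costs counts a profit twice.
3. The subpaths may return to $u$, so its degree in the new tree has to be examined.

The first two issues do not arise above, because Theorem 1 only ever deals with one path and two components. The third is settled by the edge count that ends the proof of equivalence.

The argument also gives the general test NTD-$k$.

**Corollary** *Let $u$ be a non-terminal of degree $k\ge3$ with $k$ distinct neighbors. Suppose that for every set $A$ of at least three neighbors, the complete graph on $A$ with lengths $B_G$ has a spanning tree of length at most $\sum_{a\in A}c(u,a)$. Then some optimal tree has at most two edges at $u$, and eliminating $u$ gives an equivalent instance.*

**Proof:** In the proof of Theorem 2, form $H^+$ by adding an edge of cost $B_G(a,b)$ for every pair $a,b$ of neighbors of $u$. If the optimal tree of $G$ joins $u$ to a set $A$ of at least three neighbors, replace that star by the assumed spanning tree on $A$. The rest is unchanged. ∎

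## 4 Hardness of computing the distance

**Prize-Collecting Bottleneck Distance**
**Instance:** A PCSP instance $G$ with integer costs and profits, distinct vertices $u,v$, and an integer $b$.
**Question:** Does $B_G(u,v)\le b$ hold?

Uchoa reduces from the Hamiltonian path problem with prescribed ends, and gives one end a special profit. The version below keeps his unit costs, profits of 2 and expensive end edges, but treats all vertices of the given graph alike.

**Theorem 3** *The above decision problem is NP-hard, even when all profits equal 2.*

**Proof:** Deciding whether a graph has a Hamiltonian path is NP-complete [2, problem GT39]. Given a graph $G'$ with $n\ge2$ vertices, give its edges cost 1. Add two vertices $u$ and $v$, and join each to every vertex of $G'$ by an edge of cost $n+1$. Give all vertices profit 2, and call the resulting instance $G$.

A path $P$ from $u$ to $v$ with $k$ interior vertices has

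$$\operatorname{net}(P)=2(n+1)+(k-1)-2k=2n+1-k\ge n+1.$$

A proper subpath with $j$ edges contains at most one edge of cost $n+1$, so its net cost is at most $(n+1)+(j-1)-2(j-1)\le n+1$. Hence $SD(P)=2n+1-k$. It follows that $B_G(u,v)\le n+1$ exactly when $k=n$ is attainable, that is, when $G'$ has a Hamiltonian path. ∎
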